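# Online Routing in Undirected Networks: Capacity Two Suffices

Claude

*Autonomous unpublished manuscript*

We study the throughput version of online virtual circuit routing. A network is known in advance, requests for unit-bandwidth connections arrive one by one, and each request is either rejected or permanently assigned a single path. The known polylogarithmic competitive ratios for general networks require edge capacities that grow almost logarithmically with the size of the network. We give a randomized algorithm that is $(\log n)^{O(1)}$-competitive against an oblivious adversary on every undirected $n$-vertex network whose capacities are all at least 2. The algorithm never violates a capacity, runs in expected polynomial time, and is competitive against the fractional optimum. The constant 2 is best possible, since a polynomial lower bound is known for capacity 1. The algorithm builds a virtual network of logarithmic capacity inside the given network, and runs a primal-dual packing scheme on it.

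Key words: Online Algorithms; Competitive Analysis; Packing; Virtual Circuit Routing; Edge-Disjoint Paths; Grid Minors

---

## 1. Introduction

Routing of virtual circuits is a basic online packing problem. Pairs of vertices of a capacitated network arrive over time. The algorithm must decide at once whether to connect each pair, and along which path, with the goal of connecting as many pairs as possible. Awerbuch, Azar and Plotkin [2] gave an $O(\log n)$-competitive algorithm under the assumption that every edge can carry $\Omega(\log n)$ circuits.

Buchbinder and Naor [7, Section 5.2] derived this guarantee in two phases, and thereby located the place where the assumption is used. A fractional solution can be generated online with a logarithmic loss, whatever the capacities are. The rounding phase then loses a factor of $m^{O(1/u(\min))}$, where $m$ is the number of edges and $u(\min)$ is the smallest capacity. For constant capacities this factor is polynomial.

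It is natural to ask whether this loss belongs to the problem or to the rounding method. In three settings it is known to belong to the problem.

- Deterministic algorithms lose $n^{\Omega(1/u(\min))}$, even on a line [2].
- In directed networks, the gap between the fractional and integral optima can be polynomial for every constant capacity [14].
- In undirected networks of capacity 1, randomized algorithms lose $n^{\Omega(1)}$, even against the integral optimum [5].

This leaves randomized algorithms in undirected networks of capacity 2 or more. We show that there the loss is only polylogarithmic.

### 1.1 Our Results

Let $OPT^*$ denote the value of an optimal fractional solution.

**THEOREM 1.1** *There is a randomized online algorithm with the following guarantee. Let the network be an undirected $n$-vertex graph, known in advance, in which every capacity is at least 2. For every sequence of unit-bandwidth requests that is fixed independently of the algorithm's coins, the algorithm respects all capacities and accepts at least $OPT^*/(\log n)^{O(1)}$ requests in expectation. It never preempts or reroutes a circuit, and it runs in expected polynomial time.*

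Equivalently, online edge-disjoint paths in undirected graphs has a polylogarithmic competitive ratio if congestion 2 is allowed. Together with [5], the theorem shows that the best randomized ratio drops from polynomial to polylogarithmic exactly at capacity 2. A logarithmic loss is unavoidable even for fractional solutions [2, 7]. Our exponent is a large absolute constant that we have not tried to optimize.

Corollary 6.1 extends the theorem to requests of different bandwidths, where the profit of a request equals its bandwidth. Each request may then use up to half of the smallest capacity, instead of an $O(1/\log n)$ fraction of it.

We do not round a fractional solution. Instead, before any request arrives, we construct a network to which the large-capacity algorithm applies. Think of each edge as having two copies, red and blue. The construction has three ingredients.

(i) *Switches* (Section 3). A grid minor can connect pairs of suitably placed terminals online by disjoint paths. This uses only red edges.

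(ii) *Territories* (Section 4). After a reduction to bounded degree, we partition the graph into connected sets of polylogarithmic boundary. Unless the partition is trivial, each set contains a switch of polylogarithmic order, and these switches are well connected to each other.

(iii) *A backbone* (Section 5). Using blue edges and the remaining red edges, we join the switches by a virtual network in which every edge consists of $\Theta(\log n)$ disjoint lanes. This network retains a $1/(\log n)^{O(1)}$ fraction of every cut between territories.

All local parameters are polylogarithmic, so we can afford tools that lose polynomial factors in them. The construction is repeated recursively at $O(\log n)$ levels. Only one randomly chosen level is used, so the congestion does not accumulate.

### 1.2 Related Work

With small capacities, polylogarithmic competitive ratios are known for special networks. These include trees [3, 4], meshes and densely embedded graphs [4, 20], and bounded-degree expanders [19]. For general undirected networks, Chekuri, Khanna and Shepherd [10] obtained such a ratio, with a small violation of the capacities, when an accepted request may be split among several paths. We know of no earlier polylogarithmic ratio for single-path routing in general undirected networks with any constant capacity.

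Offline, Rao and Zhou [26] gave a polylogarithmic approximation for edge-disjoint paths in graphs whose minimum cut is at least polylogarithmic. Chuzhoy [13] handled all undirected graphs with constant congestion, and Chuzhoy and Li [15] reduced the congestion to 2. See [1] for hardness results. These algorithms build their routing structure from a fractional solution for the entire request set. Theorem 1.1 is an online counterpart of [15], with a ratio that is polylogarithmic in the size of the network rather than in the number of requests. Our backbone is related to the offline integral concurrent flows of Chalermsook et al. [8].

Several ideas come from earlier work. Grid minors are used as crossbars in [11]. Improving a partition into sets of small boundary until a routing structure appears is an idea from [13]. Our switch is an online form of the weaving used for planar layouts in [16, 24]. The backbone uses the grouping of terminals along a tree [10], bundles of spanners [21], and the principle that a tree together with a random sample of edges preserves cuts (cf. [18, 27]). Selecting one class of requests at random goes back to [3].

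## 2. Preliminaries

The input network is a simple undirected graph with capacities $u(e)$. Auxiliary graphs may have parallel edges. Request $i$ consists of two distinct vertices $s_i,t_i$ and a bandwidth $d_i\in(0,1]$. We have $d_i=1$ except in Lemma 2.1 and Corollary 6.1. Let $\mathbb P(i)$ be the set of paths between $s_i$ and $t_i$. The value $OPT^*$ is the optimum of the programs in Figure 1.

| Primal (Covering) | Dual (Packing) |
|---|---|
| Minimize $\sum_e u(e)x(e)+\sum_i d_iZ(i)$ | Maximize $\sum_i\sum_{P\in\mathbb P(i)}f(i,P)$ |
| $\forall i,\ P\in\mathbb P(i)$: $\ \sum_{e\in P}x(e)+Z(i)\ge1$ | $\forall i$: $\ \sum_{P}f(i,P)\le d_i$ |
| | $\forall e$: $\ \sum_i\sum_{P\ni e}f(i,P)\le u(e)$ |
| $x,Z\ge0$ | $f\ge0$ |

Figure 1: The fractional routing problem and its covering program.

For a vertex set $A$, let $\delta(A)$ be the set of edges leaving $A$, and let $d(A)=|\delta(A)|$. A vertex set is *connected* if it induces a connected subgraph. A *trail* is a walk that repeats no edge. A *model* of a graph $K$ assigns disjoint connected sets, called *cells*, to the vertices of $K$, so that the cells of adjacent vertices are joined by an edge.

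Throughout, $N\ge2$ is an upper bound on the number of vertices. We set

$$L=\lceil\log_2(N+1)\rceil,\qquad q=L+1,\qquad k=156q^2L^2,\qquad \kappa=26k,\qquad r=4\kappa .$$

### 2.1 Routing with Large Capacities

We recall the algorithm of [2] in primal-dual form. It runs on a graph with at most $N$ vertices and edge weights $c(e)\ge1$. Initially $x(e)=0$ for all $e$. Request $i$ is processed as follows.

(i) If the distance between $s_i$ and $t_i$ under the lengths $x$ is at least 1, reject the request.

(ii) Otherwise, route it on a shortest path $P$, and for each $e\in P$ set
$$x(e)\leftarrow x(e)\Big(1+\frac{d_i}{c(e)}\Big)+\frac{d_i}{Nc(e)}.$$

**LEMMA 2.1** *The load on each edge $e$ is at most $q\,c(e)$, and $\sum_e c(e)x(e)$ is at most twice the accepted bandwidth. The ends of a rejected request remain at distance at least 1. In particular, the scheme is $(2q+1)$-competitive against $OPT^*$ for the capacities $u=qc$.*

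PROOF. An update multiplies $Nx(e)+1$ by $1+d_i/c(e)\ge2^{d_i/c(e)}$. An edge is used only while $x(e)<1$, and hence only while its load is below $Lc(e)$. Its final load is therefore at most $Lc(e)+1\le qc(e)$.

An accepted request increases $\sum_ec(e)x(e)$ by $d_i\sum_{e\in P}(x(e)+1/N)\le2d_i$. Lengths never decrease. Setting $Z(i)=1$ for the accepted requests gives a feasible primal solution, and the last claim follows from weak duality. □

### 2.2 Tools

We use the following published results. All the algorithms in them run in expected polynomial time.

**Fact A** (the polynomial grid-minor theorem [9], combined with treewidth approximation [17]). There is an integer constant $c_0$ such that, given a graph and an integer $g\ge2$, one can find either a model of the $g\times g$ grid or a tree decomposition whose bags have size at most $c_0g^{c_0}$.

**Fact B** (shallow minors [25]). Given a graph on $\nu$ vertices and integers $a,l\ge1$, one can find one of the following: a model of the clique $K_a$ whose cells have radius $O(l\log\nu)$, or a set of $O(\nu/l+la^2\log\nu)$ vertices whose removal leaves components with at most $2\nu/3$ vertices each.

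**Fact C** (confluent flows [12]). Consider a graph on at most $N$ vertices, some of which are sinks. Suppose that all other vertices can simultaneously send one unit of flow each to the sinks, with at most $F$ units entering or originating at any vertex. Then one can partition the vertices into connected sets, each containing exactly one sink and at most $(1+\ln N)F$ other vertices.

**Fact D** (Steiner tree packing [22]). If every two vertices of a set $S$ in a multigraph are joined by $26k$ edge-disjoint paths, then one can find $k$ edge-disjoint trees that each contain $S$.

**Fact E** (embedding into $\ell_1$ [6, 23]). For every pseudometric $\rho$ on at most $N$ points, there is a non-negative combination $\rho'$ of cut pseudometrics with $\rho'\le\rho\le O(L)\,\rho'$.

## 3. An Online Switch

In this section we show that a grid minor can play the role of a single vertex of high degree.

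Let $w=2r+1$. Consider the grid with columns $0,\dots,(r+1)w$ and rows $-(r+1),\dots,r+1$. We write positions as (column, row). A *switch* is a vertex set $W$ together with a model of this grid whose cells partition $W$.

For every two adjacent positions we fix one edge between their cells, and call it a *grid edge*. A path in the grid lifts to a path in $W$ that uses only the corresponding cells and grid edges. For $1\le j\le r$, the *port* $v_j$ is the vertex of cell $(jw,0)$ that is incident with the grid edge to cell $(jw-1,0)$.

**LEMMA 3.1** *Let $W$ be a switch, and let $z$ be any vertex of $W$, given in advance. Regard $v_1,\dots,v_r,z$ as $r+1$ distinct terminals, even if $z$ is a port. Suppose that pairs of terminals arrive online and that no terminal appears twice. Then each pair can be connected on arrival by a path in $W$, in polynomial time, so that all the paths are edge-disjoint.*

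PROOF. We first move $z$ and one port to the two outermost columns. We then describe the online rule and check disjointness.

*Moving $z$.* By reflecting the rows, we may assume that the cell of $z$ is in a row numbered at most 0. For $0\le j\le r+1$, let *slab* $j$ consist of the columns within distance $r$ of $jw$. The slabs partition the columns. Choose $j^*\in\{1,\dots,r\}$ so that $z$ lies in slab $0$, $j^*$ or $r+1$. *Reserve* the bottom row, and all cells of these three slabs whose row is at most 0. The reserved cells form a connected set that contains $z$.

Consider the following path of reserved cells:

- from $(0,0)$ down to the bottom row, and right to column $j^*w-1$;
- up to row 0, two steps to the right, and down to the bottom row;
- right to the last column, and up to row 0.

Lift it to a path $\Pi$ whose two ends are incident with the grid edges that lead up to row 1. The path $\Pi$ contains $v_{j^*}$.

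Take a path from $z$ through reserved cells, stopping at its first vertex $z'$ on $\Pi$. Delete the edges of $\Pi$ between $z'$ and $v_{j^*}$. We obtain two edge-disjoint paths, which lead $z$ and $v_{j^*}$ to different ends of $\Pi$. From now on these two terminals are located in the first and last columns. Every other port $v_j$ is located in column $jw$. No terminal is located in column $j^*w$.

*The online rule.* There are at most $r$ pairs. Suppose that the terminals of the $i$th pair are located in columns $a<a'$. Its grid path goes up from $(a,0)$ to row $r+1-i$, right to column $a'$, and down to $(a',0)$.

There is one exception. Let $c$ be a column with $a<c<a'$ whose terminal belongs to an earlier pair. For each such $c$, the path leaves its row at column $c-i$, goes down to row $-i$, right to column $c+i$, and back up to its row.

These grid paths use no reserved cell, other than the two cells containing the ends of $\Pi$. In those two cells the lifted path needs no additional edge.

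*Disjointness.* Consider two grid paths $i<i'$ inside one slab. All cells of path $i'$ lie below row $r+1-i$. If path $i$ uses only that row in the slab, we are done.

Otherwise, the terminal in the central column $c$ of the slab belongs to pair $i$ or to an earlier pair. The cells of path $i$ below row $r+1-i$ are then within $i$ columns of $c$, and in rows numbered at least $-i$. Path $i'$, if it meets the slab, makes a detour there. So each of its cells is at least $i'$ columns from $c$ or lies in row $-i'$. Hence the two grid paths are disjoint, and so are their lifts. □

## 4. Partitioning into Territories

In this section and the next, $G=(V,E)$ is a connected graph of maximum degree at most 4, with $2\le|V|\le N$. An *$a$-partition* is a partition of $V$ into connected sets $P$ with $|P|\le|V|/2$ and $d(P)\le a$. The singletons form a 4-partition.

**THEOREM 4.1** *There are numbers $b\le B=L^{O(1)}$, depending only on $N$, for which the following can be computed in expected polynomial time.*

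(i) *A $b$-partition of $V$, whose parts are called pieces.*

(ii) *A partition of $V$ into connected unions of pieces, called territories. Each territory is incident with at most $B$ edges that join different pieces.*

(iii) *If there are at least two territories, a partition of each territory into two switches. The ports of any two switches in different territories are joined by $\kappa$ edge-disjoint paths of $G$, with each port being an end of at most one path.*

The proof works with a $\kappa$-partition whose parts we call *atoms*. All pieces and cells will be unions of atoms. The first lemma will ensure that no switch is hidden behind a small cut.

**LEMMA 4.1** *Suppose that a set $A$ with $|A|\le|V|/2$ and $d(A)\le\kappa$ meets more than $3\kappa$ atoms. Then a $\kappa$-partition with fewer parts can be found in polynomial time.*

PROOF. Atoms are connected, so at most $\kappa$ of them meet both $A$ and its complement. Hence more than $2\kappa$ atoms lie inside $A$.

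For all sets $A,P$ we have $d(A\setminus P)+d(P\setminus A)\le d(A)+d(P)$. As long as some atom $P$ satisfies $d(P\setminus A)>d(P)$, replace $A$ by $A\setminus P$. This decreases $d(A)$, and the atoms inside $A$ stay inside it.

When no such atom remains, take the components of $A$ and the components of the sets $P\setminus A$. They form a $\kappa$-partition. Since $G$ is connected, $A$ has at most $\kappa$ components. If an atom $P$ is split by $A$, then every component of $P\setminus A$ is incident with an edge of $\delta(A)$. So the split atoms give at most $\kappa$ components in total. We have removed more than $2\kappa$ parts and added at most $2\kappa$. □

We now set

$$g=2\big((r+1)w+1\big),\qquad \tau=c_0g^{c_0},\qquad \sigma=\tau\kappa,\qquad b=40\sigma .$$

A union of atoms is *narrow* if the subgraph it induces, with each atom contracted, is given with a tree decomposition whose bags have size at most $\tau$.

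**LEMMA 4.2** *A connected narrow set $W$ can be partitioned into connected unions of atoms, each with at most $|V|/2$ vertices and at most $b$ boundary edges. The number of edges between the parts is at most $d(W)/8$ if $|W|\le|V|/2$, and at most $d(W)/8+2\sigma$ otherwise.*

PROOF. For any non-negative weights on the atoms of a narrow set, there is a bag whose removal leaves components of at most half the total weight each. To *split* the set is to replace it by these components and by the individual atoms of the bag. A split cuts at most $\sigma$ edges, and the resulting parts are narrow.

If $|W|>|V|/2$, we first split $W$, weighting each atom by its number of vertices. Afterwards, as long as some part has $y>b$ boundary edges, we split it, weighting each atom by the number of these edges incident with it.

Consider the potential $\sum_P\max\{0,d(P)-b/4\}$, where the sum is over the current parts. In a split of the second kind, each new part receives at most $y/2$ of the old boundary edges. Count these old edges only. If two new parts receive more than $b/4$ of them, the new parts contribute at most $y-b/2$. Otherwise they contribute at most $y/2-b/4\le y-b/2$. The newly cut edges add at most $2\sigma$. Thus the potential drops by at least $b/4-2\sigma=8\sigma$, while at most $\sigma$ edges are cut.

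Before these splits the potential is at most $d(W)$, or at most $d(W)+2\sigma$ if the initial split was made. The bounds follow. □

**LEMMA 4.3** *There is $h=L^{O(1)}$ with the following property. In a graph on $\nu\le N$ vertices one can find either a model of the $g\times g$ grid on at most $h$ vertices, or a set of at most $\nu/(8b)$ vertices whose removal leaves components with at most $h$ vertices each.*

PROOF. Let $l=c_1bL$ and $h=c_1l^2g^4L$, for a sufficiently large integer constant $c_1$. Apply Fact B with $a=g^2$, recursively, to every component with more than $h$ vertices.

Suppose that a clique model is found. Trim each cell to the shortest paths from its center to its $a-1$ attachment points. The model then has $O(g^4lL)\le h$ vertices, and it is also a model of the grid.

Otherwise, each application removes an $O(1/l)$ fraction of its component. The recursion has depth $O(L)$, so at most $O(\nu L/l)\le\nu/(8b)$ vertices are removed in total. □

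PROOF. [Proof of Theorem 4.1] Initially the atoms are the singletons. For the current atoms, we maintain a $b$-partition into pieces, which initially are the atoms themselves. We also maintain a family of disjoint *seeds*, initially empty. A seed is a connected union of at most $h$ pieces that contains a model of the $g\times g$ grid whose cells are unions of atoms. A piece is *free* if it lies in no seed.

For a set $U$ of pieces, let $|U|$ be the number of pieces and let $d(U)$ be the boundary size of their union. We prove three claims.

(1) We can reach a state in which every set $U$ of free pieces satisfies
$$|U|\le4d(U)+6\sigma. \tag{$*$}$$

(2) In such a state we can form the territories and the switches.

(3) Either the paths required in (iii) exist, or we can decrease the number of atoms.

In the second case of (3), we start again with the new atoms. This happens fewer than $N$ times, so the theorem follows.

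**Proof of (1):** A minimum cut computation finds a set $U$ that violates $(*)$, if there is one. Apply Lemma 4.3 to the graph induced by $U$, with each piece contracted. If it returns a grid model, we have a new seed.

Otherwise it returns a set $Y$ of at most $|U|/(8b)$ pieces. Let $W_1,\dots,W_j$ be the components that remain after removing $Y$. Each has at most $h$ pieces. Apply Fact A to each $W_i$, with its atoms contracted. A grid model again gives a new seed. So assume that every $W_i$ is narrow, and replace its pieces by the parts given by Lemma 4.2. The existing seeds are not affected.

We claim that the number of edges between pieces decreases. Let $y=\sum_id(W_i)$. Then
$$y\le d(U)+b|Y|\le d(U)+|U|/8.$$
Since $G$ is connected, $j\le y+1$. Each $W_i$ is connected, so before the replacement these sets contained at least $|U|-|Y|-j$ edges between pieces. At most one of them has more than $|V|/2$ vertices, so afterwards they contain at most $y/8+2\sigma$ such edges. The decrease is at least
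$$|U|-|Y|-1-\tfrac98y-2\sigma\ \ge\ \tfrac12|U|-2d(U)-3\sigma\ >\ 0 .$$

Every iteration therefore adds a seed or decreases the number of edges between pieces. There are at most $|V|+|E|$ iterations.

**Proof of (2):** If there is no seed, apply $(*)$ to the set of all pieces. It shows that there are at most $6\sigma$ pieces, and we let $V$ be the only territory.

Otherwise, contract each free piece to a vertex and each seed to a sink. Give every edge capacity 4. By $(*)$ and the max-flow min-cut theorem, all but at most $6\sigma$ free pieces can simultaneously send one unit each to the sinks. Send the remaining units along arbitrary paths. Degrees in the contracted graph are at most $bh$, so $O(bh)$ units enter or originate at any vertex.

Fact C gives connected territories, each consisting of one seed and $O(bhL)$ free pieces. In both cases (ii) holds with $B=O(b^2hL)$.

In each territory, extend the grid model of the seed by adding atoms to adjacent cells, until the cells partition the territory. Divide the grid into its left and right halves. In each half, merge consecutive rows so that $2r+3$ rows remain. Each half is now a switch.

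**Proof of (3):** For every two switches in different territories, we test for the required paths by a maximum flow computation, with unit capacities on the edges and on the ports.

If the flow is less than $\kappa$, a minimum cut gives a set $A$ with $d(A)<\kappa$. This set contains more than $r-\kappa=3\kappa$ ports of the first switch, and its complement contains more than $3\kappa$ ports of the second. The ports of a switch lie in different atoms. Hence Lemma 4.1 applies to the smaller of $A$ and $V\setminus A$. □

## 5. A Backbone of Large Capacity

Suppose that Theorem 4.1 produces at least two territories. In each territory, fix one of the two switches and call it *active*. We define a virtual graph $\widehat G$ by making two additions to $G$.

- For each territory, add a new vertex, its *hub*, and join it to the $r$ ports of the active switch.
- For each edge of $G$ between two territories, add an edge between their hubs, called a *shortcut*.

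Let $\Gamma$ be the multigraph formed by the hubs and the shortcuts. It is a copy of $G$ with the territories contracted, and its maximum degree is at most $B$.

A *backbone* is a connected multigraph $H$ on the hubs, together with $q$ *lanes* for each edge of $H$. A lane is a trail in $\widehat G$ between the ends of that edge. We require all lanes to be edge-disjoint, and the shortcuts they use to form a matching. A territory is *busy* if its hub is incident with one of these shortcuts.

For lengths $x\ge0$ on the edges of $H$ and a shortcut $e$, let $\mathrm{dist}_x(e)$ be the distance in $H$ between the ends of $e$. The backbone is *$\beta$-good* if, for all such $x$,
$$\sum_{e\in E(\Gamma)}\mathrm{dist}_x(e)\ \le\ \beta\sum_{e\in E(H)}x(e).$$
This condition will let us turn a covering solution for $H$ into one for $G$.

**THEOREM 5.1** *There are $\beta=L^{O(1)}$ and a randomized polynomial-time procedure that either fails or returns a backbone, with the following property. For every choice of active switches and every two territories, with probability at least $1/2$ it returns a $\beta$-good backbone in which neither territory is busy.*

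Both steps of the construction use the following observation.

**LEMMA 5.1** *Let $a\ge1$ be an integer. In a multigraph with $\nu\le N$ vertices and more than $2a\nu$ edges, one can find an edge whose ends are joined by $a$ edge-disjoint paths, each with fewer than $2L$ edges. For a loop, the paths are empty.*

PROOF. We may assume that there are no loops. A graph with more than $2\nu$ edges has a subgraph of minimum degree at least 3. Since $2^L>N$, this subgraph has a cycle of length at most $2L$.

Remove a maximal edge set that contains no cycle of length at most $2L$, and do this $a$ times. At most $2a\nu$ edges are removed, so some edge remains. By maximality, it closes a cycle of length at most $2L$ with each of the $a$ removed sets. □

### 5.1 A Spanning Tree with Many Lanes

**LEMMA 5.2** *One can find a tree $T$ on the hubs, and $q^2$ trails in $\widehat G$ between the ends of each edge of $T$, such that all the trails are edge-disjoint and use no shortcut.*

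The tree $T$ need not be a subgraph of $\Gamma$.

PROOF. Let $Q=q^2$. By Theorem 4.1(iii), every two hubs are joined by $\kappa=26k$ edge-disjoint paths that use no shortcut. Fact D gives $k=13L\cdot12QL$ edge-disjoint trees that use no shortcut and contain all the hubs.

We build $T$ in rounds, keeping one representative for each of its current components. Consider a round that starts with $\nu\ge2$ representatives, and take $12QL$ unused trees. In a tree, any even set of vertices can be paired by edge-disjoint paths: a pairing of minimum total length has this property. So each tree gives $\lfloor\nu/2\rfloor\ge\nu/3$ paths that pair up representatives. View these paths as the edges of a loopless multigraph $F$ on the representatives. It has at least $4QL\nu$ edges and maximum degree at most $12QL$.

While $F$ has more than $2Q\nu$ edges, do the following.

(i) Use Lemma 5.1 to find two representatives that are joined by $Q$ edge-disjoint paths of $F$, each with fewer than $2L$ edges.

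(ii) Join them by an edge of $T$. The $Q$ paths give its trails.

(iii) Delete from $F$ these paths and all edges incident with the two representatives. Keep one of the two as the representative of the merged component.

An iteration deletes at most $26QL$ edges, and the round deletes at least $2QL\nu$ edges. So the number of representatives drops by at least $\nu/13$. Hence $13L$ rounds suffice. □

### 5.2 Cables

Let $M$ be a matching of shortcuts, and let $T+M$ be the multigraph on the hubs formed by $T$ and $M$. A *cable* for $e\in M$ is a family of $q$ paths in $T+M$ between the ends of $e$. The paths may share edges of $T$, but not edges of $M$, and together they use at most $2qL$ edges of $M$. Let $\Lambda=48qL(1+8qL)$.

**LEMMA 5.3** *One can assign a cable to every $e\in M$, so that each edge of $T+M$ is used by at most $\Lambda$ cables.*

PROOF. We work in rounds. Let $M'$ be the set of edges that have no cable at the start of a round. Let $\mu=|M'|$ and $\gamma=16q$.

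We first divide the $2\mu$ ends of $M'$ into *groups* of size at most $3\gamma$, which are spanned by edge-disjoint subtrees of $T$. If $2\mu<\gamma$, there is a single group. Otherwise, root $T$ and repeatedly consider a deepest vertex whose remaining subtree has at least $\gamma$ ungrouped ends. Collect subtrees of its children, and the vertex itself if necessary, until between $\gamma$ and $2\gamma$ ends have been collected. Make these ends a group, and remove the collected child subtrees. When fewer than $\gamma$ ends remain, add them and the remaining tree to the last group.

If there is a single group, every edge of $M'$ receives $q$ copies of its path in $T$. Otherwise there are at most $2\mu/\gamma=\mu/(8q)$ groups. Regard $M'$ as a multigraph on the groups. Call an edge *full* once it is used by $8qL$ cables of this round. The cables of the round use at most $2qL\mu$ edges of $M'$ in total, so at most $\mu/4$ edges are ever full.

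As long as more than $\mu/2$ edges have no cable, more than $\mu/4$ of them are not full. Apply Lemma 5.1 to these edges, with $a=q$. It gives an edge $e$ and $q$ short edge-disjoint paths between the groups of its ends. Inserting tree paths inside the groups turns these into walks between the ends of $e$. Removing cycles from the walks gives a cable for $e$.

Each round at least halves $M'$, so there are at most $L$ rounds. In one round, an edge of $M$ is used by at most $8qL$ cables. An edge of $T$ lies in the subtree of at most one group. A cable that uses this subtree either belongs to an edge with an end in the group, or uses such an edge. So at most $3\gamma(1+8qL)$ cables of the round use it. Summing over the rounds proves the lemma. □

### 5.3 Sampling the Cables

PROOF. [Proof of Theorem 5.1] Compute $T$ by Lemma 5.2. Partition the edges of $\Gamma$ greedily into at most $2B$ matchings, and apply Lemma 5.3 to each. Every shortcut now has a cable, and each edge of $T$ is used by at most $2B\Lambda$ cables.

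A cable *occupies* the ends of the shortcuts that it uses. It occupies at most $4qL$ hubs, and each hub is occupied by at most $B\Lambda$ cables. Two cables *conflict* if they occupy a common hub. The *neighborhood* of a cable consists of the cable itself and those that conflict with it. Its size is at most $\Delta=4qLB\Lambda+1$. The procedure continues as follows.

(i) Mark each cable independently with probability $p=1/(10\Delta)$.

(ii) Fail if some edge of $T$ is used by more than $L$ marked cables.

(iii) *Keep* each marked cable that conflicts with no other marked cable. Let $H$ consist of $T$ and the shortcuts whose cables are kept.

We prove four claims, and the theorem then follows by a union bound.

(1) If the procedure does not fail, then $H$ has lanes that make it a backbone.

(2) The procedure fails with probability at most $1/10$.

(3) A given territory is busy with probability at most $1/10$.

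(4) With probability at least $9/10$, the graph $H$ defined by step (iii) satisfies the inequality in the definition of $\beta$-good, with $\beta=O(\Delta^3L^2)$.

**Proof of (1):** Each edge of $T$ has $q^2=q+qL$ trails. We use $q$ of them as its own lanes. At most $qL$ paths of kept cables use the edge, and each of them receives one of the other trails. Substituting these trails turns the paths of the kept cables into lanes.

Within a cable, the shortcuts form a matching and each is used once. Different kept cables occupy disjoint sets of hubs. So the lanes are edge-disjoint, and their shortcuts form a matching.

**Proof of (2):** A given edge of $T$ is used by more than $L$ marked cables with probability at most $(2B\Lambda p)^{L+1}\le20^{-(L+1)}$. The tree has fewer than $2^L$ edges.

**Proof of (3):** The probability that a marked cable occupies a given hub is at most $B\Lambda p\le1/10$.

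**Proof of (4):** Let $\beta_0=800\Delta^3L$. We show that, with probability at least $9/10$, every set $S$ of hubs satisfies
$$|\delta_\Gamma(S)|\le\beta_0\,|\delta_H(S)|. \tag{$**$}$$

Fix a nonempty proper subset $S$. Let $j=|\delta_T(S)|\ge1$ and $X=|\delta_\Gamma(S)|$. If $X\le\beta_0j$, then $(**)$ holds because $H$ contains $T$.

Otherwise, greedily choose at least $X/\Delta^2$ edges of $\delta_\Gamma(S)$ whose cables have pairwise disjoint neighborhoods. These cables are kept independently, each with probability at least $p(1-\Delta p)\ge p/2$. The expected number kept is at least $X/(20\Delta^3)\ge40Lj$. By the Chernoff bound, at least $X/(40\Delta^3)$ are kept, except with probability $e^{-5Lj}$. In that case $(**)$ holds.

A cut is determined by the edges of $T$ that cross it, so there are at most $N^j$ cuts with a given value of $j$. The total failure probability is at most $\sum_{j\ge1}N^je^{-5Lj}<1/10$.

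Now assume $(**)$ and fix lengths $x$ on $H$. Apply Fact E to the distances in $H$, and let $\rho'$ be the resulting combination of cuts. Then
$$\sum_{e\in E(\Gamma)}\mathrm{dist}_x(e)\le O(L)\sum_{e\in E(\Gamma)}\rho'(e)\le O(L\beta_0)\sum_{e\in E(H)}\rho'(e)\le O(L\beta_0)\sum_{e\in E(H)}x(e).\qquad\square$$

## 6. The Online Algorithm

We first route requests between territories. We then add the recursion, and finally remove the restrictions on degrees and capacities.

### 6.1 Requests between Territories

Let $G$ and its territories be as in Section 5. Choose the active switch of each territory uniformly and independently, and call the other switch the *access set*. The access set is used only as a connected set of vertices.

Run the procedure of Theorem 5.1. If it fails, all requests are rejected. Otherwise, a request is *eligible* if its ends lie in the access sets of two different territories, neither of which is busy. Each request is processed as follows.

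(i) Reject it if it is not eligible, or if one of its two territories contains an end of a previously accepted request.

(ii) Otherwise, give the corresponding pair of hubs to the scheme of Section 2.1, running on $H$ with $c\equiv1$.

(iii) If the scheme accepts, accept the request, and take one unused lane for each edge of the chosen path.

**LEMMA 6.1** *The accepted requests can be assigned paths of $G$ online, with every edge on at most two paths. Moreover, fix a request sequence and a fractional solution for unit capacities. Let $\phi$ be the flow it gives to requests whose ends lie in different territories. Then the expected number of accepted requests is at least $\phi/(16(B+\beta))$.*

PROOF. We prove the two statements in turn.

*Congestion.* By Lemma 2.1 each edge of $H$ is chosen at most $q$ times, so unused lanes are always available. Each accepted request thus receives a trail in $\widehat G$ between its two hubs, and these trails are edge-disjoint. We translate them into walks on the red and blue copies of the edges of $G$.

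In each territory, fix an edge between the access set and the active switch. We choose the extra terminal $z$ of Lemma 3.1 before any request arrives. If the territory is busy, its unique used shortcut corresponds to an edge of $G$ with an end $y$ in the territory. If $y$ lies in the active switch, let $z=y$. In all other cases, let $z$ be the end of the fixed edge that lies in the active switch. The translation is as follows.

- An edge of $G$ on a trail is replaced by its blue copy.
- A shortcut is replaced by the red copy of the corresponding edge of $G$. If an end of this edge lies in an access set, it is joined to the terminal $z$ of its territory by a red path through the access set and the fixed edge.
- An end of the request is joined to the terminal $z$ of its territory in the same way.
- A visit to a hub, including the visits at the two ends of the trail, now specifies two terminals of the active switch. They are connected by a red path, using Lemma 3.1.

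Each port is used at most once, since it corresponds to a single edge of $\widehat G$. The terminal $z$ and the access set are used at most once: by the shortcut if the territory is busy, and by one request otherwise. Hence Lemma 3.1 applies in every switch, and no red or blue edge is used twice. We route the request on a path contained in the resulting walk.

*Profit.* Suppose that a $\beta$-good backbone is returned. Let $A$ be the number of accepted requests, and let $x$ be the final lengths on $H$. We bound the flow of the eligible requests.

At most $2A$ territories contain an end of an accepted request, and each has at most $B$ boundary edges. So the eligible requests with an end in one of these territories carry at most $2BA$ flow.

Every other eligible request was rejected by the scheme, so its hubs are at distance at least 1 in $H$. Give each edge of $G$ between territories the length $\mathrm{dist}_x(e)$ of its shortcut $e$, and give all other edges length 0. By the triangle inequality, every path for such a request has length at least 1. By weak duality, these requests carry at most
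$$\sum_{e\in E(\Gamma)}\mathrm{dist}_x(e)\le\beta\sum_{e\in E(H)}x(e)\le2\beta A$$
flow. The eligible flow is therefore at most $2(B+\beta)A$.

Now fix a request whose ends lie in different territories. Both ends lie in access sets with probability $1/4$. Given any such choice of active switches, Theorem 5.1 shows that with probability at least $1/2$ the backbone is $\beta$-good and the request is eligible. Summing over the requests gives $\phi/8\le2(B+\beta)\,\mathbb E[A]$. □

### 6.2 Graphs of Bounded Degree

Let $G$ be any graph with at most $N$ vertices and maximum degree at most 4. We define *clusters* recursively. The clusters of level 0 are the components of $G$. To each cluster $D$ with at least two vertices we apply Theorem 4.1, in the induced graph $G[D]$. Its pieces are clusters of the next level.

Sizes at least halve from one level to the next, so all clusters with at least two vertices have level less than $L$. An edge that leaves a cluster leaves one of the pieces containing it, at some level of the recursion. Hence each cluster has at most $Lb$ boundary edges in $G$.

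A request *belongs* to the smallest cluster that contains both of its ends. Requests whose ends lie in different components cannot be served and are ignored.

The algorithm chooses a level in $\{0,\dots,L-1\}$ and one of the following three rules, uniformly and independently. It applies the rule in each cluster $D$ of that level to the requests that belong to $D$. It rejects all other requests.

(i) Accept only the first request, and route it inside $D$.

(ii) In each territory of $D$, accept only the first request with both ends in the territory, and route it inside the territory.

(iii) If $D$ has at least two territories, run the algorithm of Section 6.1 on $G[D]$.

**THEOREM 6.1** *On a graph with at most $N$ vertices and maximum degree at most 4, this algorithm uses each edge at most twice. For every fixed request sequence, it accepts at least $OPT^*/L^{O(1)}$ requests in expectation, where $OPT^*$ is taken with unit capacities.*

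PROOF. The clusters of one level are disjoint, so the congestion bound follows from Lemma 6.1.

Fix the clusters, their territories, and an optimal fractional solution. Divide the flow of the requests that belong to $D$ into three parts:

- $\phi_1(D)$ is the flow on paths that leave $D$;
- $\phi_2(D)$ is the flow on paths inside $D$ whose ends lie in the same territory;
- $\phi_3(D)$ is the remaining flow.

We have $\phi_1(D)\le Lb$, and rule (i) accepts a request whenever $\phi_1(D)>0$.

The ends of a request that belongs to $D$ lie in different pieces. So a path counted in $\phi_2(D)$ uses an edge between pieces that is incident with the territory of its ends. Each territory therefore contributes at most $B$ to $\phi_2(D)$. Rule (ii) accepts a request in every territory whose contribution is positive.

Lemma 6.1 applies to $\phi_3(D)$. Altogether, the expected profit is at least
$$\frac1{3L}\sum_D\left(\frac{\phi_1(D)}{Lb}+\frac{\phi_2(D)}{B}+\frac{\phi_3(D)}{16(B+\beta)}\right)\ \ge\ \frac{OPT^*}{L^{O(1)}}.\qquad\square$$

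### 6.3 General Networks

PROOF. [Proof of Theorem 1.1] Let the network have $m$ edges, and let $q_0=\lceil\log_2(n+1)\rceil+1$. We run one of two algorithms, each with probability $1/2$. For the analysis, fix an optimal fractional solution.

The first algorithm is the scheme of Section 2.1 with $N=n$. It runs on the edges of capacity at least $q_0$, with $c=u/q_0$. It is $O(\log n)$-competitive against the flow on paths that use only such edges.

Let $\phi$ be the flow on the remaining paths. Each of them uses an edge of capacity below $q_0$, so $\phi\le mq_0$. The second algorithm replaces each edge $e$ by $\min\{\lfloor u(e)/2\rfloor,mq_0\}$ parallel edges of capacity 1. A routing with congestion 2 in this multigraph respects the original capacities. Since $u(e)\ge2$, we have $\lfloor u(e)/2\rfloor\ge u(e)/4$. Hence the multigraph has a fractional solution $f$ of value $\phi/4$.

Next, replace each vertex $v$ of degree $a\ge1$ by an $a\times a$ grid, and attach its edges to distinct vertices of the top row. The resulting graph has maximum degree at most 4 and $N=n^{O(1)}$ vertices. When a request arrives, map each of its ends independently to a uniformly random vertex in the top row of its grid. Give the mapped request to the algorithm of Theorem 6.1. The mapped sequence is independent of that algorithm's coins. Contracting the grids turns its paths into routes in the original network.

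It remains to bound the fractional optimum of the mapped sequence. Under $f$, at most $a$ units of flow end at a vertex of degree $a$. Fix one end of a request. The expected flow of the other requests that have an end mapped to the same vertex is at most 1. Call the request *light* if this flow is at most 4 at both of its ends. By Markov's inequality, each request is light with probability at least $1/2$.

Keep only the flow of the light requests. At most 5 units end at any top-row vertex, and at most one more unit enters or leaves the grid there. Route each demand inside a grid down its first column, across a row, and up its second column, splitting it evenly among the $a$ rows. Every grid edge then carries at most 6 units. Dividing all flows by 6 gives a feasible solution of expected value at least $\phi/48$.

By Theorem 6.1, the second algorithm has expected profit at least $\phi/(\log n)^{O(1)}$. Together with the first algorithm, this gives the claimed ratio. The preprocessing takes expected polynomial time, and each request is handled in polynomial time. □

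**COROLLARY 6.1** *Theorem 1.1 remains true when requests have arbitrary bandwidths $d_i\in(0,1]$, all capacities are at least 2, and the profit is the total accepted bandwidth.*

PROOF. The requests with $d_i\le1/q_0$ form one class. After multiplying all bandwidths and capacities by $q_0$, Lemma 2.1 applies to this class.

The other requests form $O(\log q_0)$ classes, according to the integer $j\ge0$ with $2^{-j-1}<d_i\le2^{-j}$. For class $j$, apply Theorem 1.1 with unit bandwidths and capacities $2^ju$. The fractional optimum of this instance is at least $2^j$ times that of the class, and each accepted request earns more than $2^{-j-1}$.

Choosing one class uniformly at random proves the corollary. □

## 7. Conclusions

For randomized algorithms in undirected networks, capacity 2 is enough for polylogarithmic competitiveness against the fractional optimum. The online decisions are still made by the usual primal-dual scheme. The new work lies in preparing a network on which that scheme can run, and whose covering solutions transfer back to the original network.

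Three questions remain open here. The first is the correct exponent of the logarithm. The second is whether the theorem holds for vertex capacities, since our reduction to bounded degree is specific to edge capacities. The third concerns circuits of finite duration, for which a switch would have to reuse its terminals.
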